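# Matching the Best $K$ Models Without Clustering: Federated Personalization in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning serves a heterogeneous population with $K$ models, so that a client needs only about $\log K$ samples to choose among them. Finding these models is a nonconvex problem. We show that their benefit can be obtained without finding them. Suppose that clients are drawn independently from a population, the loss is convex, and each client's stochastic gradient has second-moment matrix at most the identity. The clients' distributions are otherwise arbitrary. Our algorithm uses $\mathcal O(\varepsilon^{-5}\log(K/\varepsilon))$ i.i.d. samples per client, $\widetilde{\mathcal O}(d)\cdot\mathrm{poly}(K/\varepsilon)$ clients, and $\mathrm{poly}(d,K,1/\varepsilon)$ time in dimension $d$. On average, it gives a new client a loss within $\varepsilon$ of that client's best model in the convex hull of any $K$ models of norm at most one. The algorithm replaces the softmax in Expectation-Maximization (EM) by a matrix softmax, and it produces no list of models. This is unavoidable: if Learning with Errors is hard for polynomial moduli, no fully polynomial algorithm can output a list, of any length, whose loss is within $\varepsilon$ of that of the best $K$ models. As an application, we recover federated mixtures of linear regressions without initialization, under client-specific, heavy-tailed, nondegenerate covariates. The cost is polynomial in the conditioning and in the ratio of noise to accuracy.

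**Keywords:** Federated Learning, Personalization, Expectation-Maximization, Mixture Models, Data Heterogeneity

## 1 Introduction

A client in federated learning (FL) often holds far fewer samples than the model has parameters. It cannot learn alone, and when the clients' distributions differ, a single global model may serve it poorly. Clustered FL trains $K$ models and lets each client select one. Selection costs only about $\log K$ samples, whatever the dimension. The difficulty is to train the models when nobody knows which clients belong together.

Li [Li24] studies the Expectation-Maximization (EM) algorithm for this task in the Federated Mixture of Linear Regressions (FMLR) model; see also [TCK24]. The data model of [Li24] lets each client have its own covariate and noise distributions. The convergence theorems, however, assume standard Gaussian covariates, a signal-to-noise ratio (SNR) of order $\sqrt K$, and initial estimates within a quarter of the minimum separation. That paper asks whether the last two conditions can be improved. Behind these questions is a broader one, since real populations need not be exact mixtures: ***Can an efficient algorithm match the best $K$ models for an arbitrary population, with only about $\log K$ samples per client?***

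### 1.1 Main Results

We answer this question positively for convex losses whose stochastic gradients have bounded second-moment matrices. The algorithm is *fully polynomial*: the degree of its running time does not depend on the accuracy $\varepsilon$.

The main idea is to change what the server learns. In EM, the server holds $K$ vectors, and a client holds a probability distribution over them. In our algorithm, the server holds a linear map into symmetric matrices, and a client holds a positive semidefinite matrix of trace one. The client's sample cost remains logarithmic in the size of the server's object. The server can now build that object from eigendecompositions of averaged messages, without separating any clusters.

Our contributions are as follows.

- Under the assumptions above, we match the best $K$ models of norm at most one, up to an additive $\varepsilon$, with $\mathcal O(\varepsilon^{-5}\log(K/\varepsilon))$ samples per client. The comparison may even give each client its own convex combination of the $K$ models. It holds on every subpopulation of mass at least $1/K$ (Theorem 1).
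- We show that methods which serve each client from a list of models cannot do this. Matching convex combinations can require a list of length $K^{\Omega(1/\varepsilon^2)}$. Under the Learning with Errors (LWE) assumption, even a list matching the best $K$ single models cannot be found in fully polynomial time. The factor $\log K$ in the sample size is also necessary (Theorem 2).
- For linear regression with client-specific covariates satisfying a second-moment and a nondegeneracy condition, we recover coefficient vectors that are convex combinations of $K$ unknown vectors (Corollary 1). We also recover the FMLR centers without initialization. At constant SNR and conditioning, $\mathcal O(\log K)$ samples per client produce the initialization assumed in [Li24] (Corollary 2).

The polynomials have large degree, so these are results about complexity and not a practical proposal.

Section 2 reviews earlier work. Section 3 describes the model and the algorithm. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the Appendix.

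## 2 Related Work

### 2.1 Data Heterogeneity

The objective of serving each client with the best of $K$ models appears in [MMRS20], which gives generalization bounds. The alternating algorithm of [GCYR20] converges from a good initialization. Mixtures of $K$ shared models are studied in [MNB+21]. For combinations of $K$ unknown vectors with bounded $\ell_1$ norm, [MPR13] shows that a number of samples per task logarithmic in $K$ suffices statistically, but the estimator solves a nonconvex problem. For improper dictionary learning, [HM16] uses sum-of-squares programs, with about $K^{1/t}$ observed coordinates per signal and time $d^{\mathrm{poly}(t)}$. Reaching a logarithmic number of observations in this way takes quasi-polynomial time.

### 2.2 Mixture Models and EM Algorithm

Local convergence of EM for $K$ regressions is proved in [KC20], and the federated case is studied in [Li24, TCK24]. The global method of [SXY22] needs some clients with $\mathrm{poly}(K)$ samples. For isotropic Gaussian covariates, [KSS+20] needs batches of size about $\sqrt K$, and [KSKO20] reaches size about $tK^{2/t}$ with $K^{\Theta(t)}$ batches.

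The closest regression result is [JSK+23]. It allows heavy-tailed covariates that differ between clusters, and it needs some batches of size $\widetilde{\mathcal O}(\sqrt K)$. Clients in one cluster must have nearly equal expected gradients. Its client complexity is much smaller than ours. The algorithms of [DJKS23, DKK+25] tolerate adversarial batches, which we do not, but in polynomial time they need batches of size $K^{\Omega(1)}$. With one sample per client and standard Gaussian covariates, [CQW26] recently obtained polynomial-time density estimation and noiseless recovery.

We use several known techniques. Compressing high-order moments recursively is due to [LL22] and was developed in [DK25] for mixtures with few components. Our doubling scheme resembles hierarchical tensor decomposition [Gra10]. The client runs matrix multiplicative weights [TRW05, AK07], with eigenvalue truncation in the spirit of [Min18]. Matrix relaxations for improper learning appear in [HKS12], and learned semidefinite regularizers in [SC19]. Normalizing one moment matrix by another is related to [Las11]. Our potential argument is that of matching pursuit [MZ93]. The radius halving and pruning in Corollary 2 follow [DK20, DKK+25]. Reading modular reduction as a mixture label comes from [BRST21].

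The new ingredients are Proposition 2, which converts the moments of an arbitrary population into a matrix dictionary, and an iteration in which every client reports gradients along its own trajectory.

## 3 Problem Setup and Matrix EM Algorithm

### 3.1 Notation

- $d$: dimension of the model.
- $m$: number of clients used in training.
- $n$: number of samples per client.
- $K$: number of models in the comparison.
- $\|\cdot\|$: Euclidean norm of a vector, or operator norm of a matrix.
- $\|s\|_p=(\mathbb E|s|^p)^{1/p}$ for a real random variable $s$.
- $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric matrices.
- $\operatorname{clip}(a)=\max\{-1,\min\{a,1\}\}$, applied to a symmetric matrix through its eigenvalues.
- $\operatorname{tr}_2B=\sum_{i=1}^r(I_r\otimes e_i)^TB(I_r\otimes e_i)$ for a matrix $B$ on $\mathbb R^r\otimes\mathbb R^r$.

A *density matrix* is a positive semidefinite matrix of trace one. Running times of our algorithms count real arithmetic operations and loss or gradient evaluations. Elementary functions and symmetric eigendecompositions are treated as primitives of polynomial cost.

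### 3.2 The Population Model

Clients are drawn independently from an unknown population $\Pi$. Client $j$ has a distribution $P_j$ and holds $n$ independent samples from it. Its risk is $F_j(\theta)=\mathbb E_{P_j}f(\theta;x,y)$.

**Assumption 1 (Convexity and second moments).** *The loss is convex in $\theta\in\mathbb R^d$, with a measurable subgradient $\nabla f$, and the risks are finite. For every client $j$ and every $\theta$,*
$$\mathbb E_{P_j}\big[\nabla f(\theta;x,y)\nabla f(\theta;x,y)^T\big]\preceq I_d .$$

The vector $\nabla F_j=\mathbb E_{P_j}\nabla f$ is then a subgradient of $F_j$ of norm at most one. A single stochastic gradient may have norm $\sqrt d$, so a client working alone may need order $d$ samples. The assumption holds for absolute, hinge and logistic losses of linear predictors whenever $\mathbb E_{P_j}xx^T\preceq I_d$. No two clients need to have the same distribution or the same minimizer.

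### 3.3 Matrix EM Algorithm

A *dictionary of size $D$* is a linear map $M(v)=\sum_{i=1}^dv_iM_i$, where the $M_i$ are symmetric $D\times D$ matrices with
$$\sum_{i=1}^dM_i^2\preceq I_D .$$
Write $M^*(X)=(\langle M_i,X\rangle)_{i\le d}$, and let $V(M)$ be the set of all $M^*(X)$ with $X$ a density matrix. This is a compact convex subset of the unit ball (Lemma 1). A block-diagonal sum of dictionaries is a dictionary, and
$$V(M\oplus M')=\operatorname{conv}\big(V(M)\cup V(M')\big).$$

For example, vectors $\theta_1,\dots,\theta_K$ in the unit ball give the dictionary $M(v)=\operatorname{diag}(\langle\theta_k,v\rangle)_k$, and $V(M)$ is their convex hull. In this case the matrix $X_i$ below is a softmax over $K$ labels. We borrow the names of the EM steps for this reason, although no likelihood is maximized.

**Algorithm 1: E-step (one client).**
Input: a dictionary $M$ of size $D\ge2$, a scale $\Lambda>0$, and $n_0$ samples.

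1. Set $\eta=\sqrt{(\log D)/n_0}$ and $Z_0=0$.
2. For $i=1,\dots,n_0$, set
$$X_i=\frac{e^{-Z_{i-1}}}{\operatorname{tr}e^{-Z_{i-1}}},\qquad w_i=\Lambda M^*(X_i),\qquad Z_i=Z_{i-1}+\operatorname{clip}\big(\eta M(\nabla f(w_i;x_i,y_i))\big).$$
3. Output $\widehat\theta_j=\frac1{n_0}\sum_iw_i$.

**Proposition 1 (E-step).** *Suppose Assumption 1 holds. For every client $j$ and every $v\in\Lambda V(M)$ that does not depend on its samples,*
$$\mathbb E\Big[\frac1{n_0}\sum_{i=1}^{n_0}\langle\nabla F_j(w_i),w_i-v\rangle\,\Big|\,j\Big]\le\frac52\Lambda\sqrt{\frac{\log D}{n_0}} .$$

The M-step enlarges the dictionary using the gradients that remain after the E-step. Let the *state* $\omega$ consist of a random client $j$ and its first $n_0$ samples, and put
$$g=g(\omega)=\frac1{n_0}\sum_{i=1}^{n_0}\nabla F_j(w_i).$$

The client does not know $g$, but it can produce noisy versions of it. Call a random vector $U$ a *copy* of a vector $\psi(\omega)$ if
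$$\mathbb E[U\mid\omega]=\psi,\qquad \mathbb E[UU^T\mid\omega]\preceq I .$$
A vector that has a copy has norm at most one. A fresh sample $(x,y)$ and a fresh uniform index $i\le n_0$ give the copy $\nabla f(w_i;x,y)$ of $g$. The tensor product of conditionally independent copies is a copy of the tensor product. Multiplying by a matrix with orthonormal rows also preserves copies. If each client produces two conditionally independent copies of $\psi$, the server can estimate $\mathbb E\psi\psi^T$ in one round of averaging (Lemma 2).

**Algorithm 2: M-step (server).**
Input: $p=2^{H+1}$ with $H\ge0$ an integer, and $\gamma\in(0,1/2]$. Put $r=\lceil8p^2\gamma^{-2p-4}\rceil$, and append zero coordinates if $d<r$. Each estimate below uses new clients, is positive semidefinite, and has target accuracy $r^{-2}$ in operator norm.

1. Set $\psi_0=g$.
2. For $h=0,\dots,H$:
   - Estimate $\mathbb E\psi_h\psi_h^T$. Let the rows of $P_h$ be $r$ orthonormal top eigenvectors of the estimate, and set $\phi_h=P_h\psi_h$.
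   - Set $\psi_{h+1}=\phi_h\otimes\phi_h$ if $h<H$, and $\psi_{H+1}=\phi_H\otimes\phi_0$.
3. Compute an estimate $\widehat B$ of $B=\mathbb E\psi_{H+1}\psi_{H+1}^T$, and set $A=\operatorname{tr}_2\widehat B+\frac2rI_r$.
4. Output
$$M'(v)=\begin{pmatrix}0&\Gamma(v)\\ \Gamma(v)^T&0\end{pmatrix},\qquad \Gamma(v)=A^{-1/2}(I_r\otimes P_0v)^T\widehat B^{1/2}.$$

**Proposition 2 (M-step).** *Algorithm 2 can be run in $H+2$ rounds, with $d\,r^{\mathcal O(1)}\log(2d/\delta)$ clients and at most $p+2$ copies of $g$ per client. With probability at least $1-\delta$, its output is a dictionary of size $r+r^2$, and*
$$\|\langle u,g\rangle\|_p\le2\lambda_{\max}(M'(u))+2\gamma\qquad\text{for all }\|u\|\le1 .$$

**Algorithm 3: Matrix EM.**
Input: $p,\gamma,n_0,\delta$. Put $T=\lceil\gamma^{-2}\rceil$ and $\Lambda=\sqrt T$.

1. Let $M^0$ be the zero dictionary of size 2.
2. For $t=1,\dots,T$, run Algorithm 2 with failure probability $\delta/T$. Each participating client first runs Algorithm 1 with $M^{t-1}$. Call the output $M'_t$, and set $M^t=M^{t-1}\oplus M'_t$.
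3. Publish $M^T$. A new client obtains $\widehat\theta_j$ by running Algorithm 1 with $M^T$.

Every client uses at most $n=n_0+p+2$ samples.

## 4 Main Results

Fix the outcome of training. The *regret* of a new client $j$ against models $\theta_1,\dots,\theta_K$ is
$$\operatorname{Reg}_j=\mathbb E[F_j(\widehat\theta_j)\mid j]-\min_{\theta\in\operatorname{conv}\{\theta_1,\dots,\theta_K\}}F_j(\theta),$$
where the expectation is over that client's samples.

**Theorem 1 (Fully polynomial personalization).** *Suppose Assumption 1 holds. Let $K\ge2$ and $\varepsilon,\delta\in(0,1/2]$. With suitable parameters, Algorithm 3 uses*
$$n=\mathcal O\big(\varepsilon^{-5}\log(K/\varepsilon)\big),\qquad m\le d\,(K/\varepsilon)^{\mathcal O(1)}\log(2d/\delta),$$
*$\mathcal O(\varepsilon^{-3}\log\log(4K))$ rounds, and time $\mathrm{poly}(d,K,1/\varepsilon,\log(1/\delta))$. All hidden constants are absolute. With probability at least $1-\delta$,*
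$$\mathbb E_{j\sim\Pi}[\operatorname{Reg}_j\mid j\in S]\le\varepsilon$$
*holds simultaneously for all $\theta_1,\dots,\theta_K$ in the unit ball and all sets $S$ of clients with $\Pi(S)\ge1/K$.*

Taking $S$ to be the whole population, the average risk is at most $\mathrm{OPT}_K+\varepsilon$, where
$$\mathrm{OPT}_K=\inf_{\|\theta_1\|,\dots,\|\theta_K\|\le1}\mathbb E_{j\sim\Pi}\min_kF_j(\theta_k)$$
is the optimum of the clustered FL objective.

The choice of moment order makes the cost fully polynomial. Moments of order $p$ cost $\gamma^{-\mathcal O(p)}$, while passing from one model to $K$ models loses a factor $K^{\mathcal O(1/p)}$ in accuracy. For $p$ of order $1+\log K/\log(1/\varepsilon)$, the loss is a power of $1/\varepsilon$ and the cost is a power of $K/\varepsilon$.

The next theorem explains why the algorithm does not return cluster centers. Its last part uses the short-secret form of LWE with polynomial modulus, a standard assumption [Reg09, ACPS09].

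**Hypothesis 1 (LWE).** *For every integer $A\ge2$, there are a modulus $q\in[N^A,2N^A]$, computable in time $\mathrm{poly}(N)$, and a distribution $\chi$ on the integers in $[-N,N]$, with the following property. Draw $s\sim\chi^N$. No randomized polynomial-time algorithm distinguishes, with constant advantage for all large $N$, independent pairs $(a,\langle a,s\rangle+e\bmod q)$ from uniform pairs. Here $a$ is uniform in $\mathbb Z_q^N$ and $e\sim\chi$.*

The *risk of a list* $\mathcal L\subset\mathbb R^d$ is $\mathbb E_{j\sim\Pi}\min_{\theta\in\mathcal L}F_j(\theta)$.

**Theorem 2 (Lower bounds).** *The following hold within the class of populations satisfying Assumption 1.*

*(i) For $K\ge16$ and every $n$, there is a population on which every rule using $n$ samples of the new client has average risk at least $\mathrm{OPT}_K+\frac1{20}\min\{1,\sqrt{(\log K)/n}\}$, even if $\Pi$ is known.*

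*(ii) For $\varepsilon\le1/6$ and $K\ge\varepsilon^{-4}$, there is a population in which every client has risk zero at some point of the convex hull of $K$ fixed unit vectors, but every list of risk at most $\varepsilon$ has more than $\frac12K^{1/(288\varepsilon^2)}$ elements.*

*(iii) Under Hypothesis 1, no algorithm using $\mathrm{poly}(d,K,1/\varepsilon)$ bit operations outputs, with probability at least $2/3$ on every population, a list of risk at most $\mathrm{OPT}_K+\varepsilon$. This holds already for linear regression with the absolute loss. The length of the list and the number of samples per client are limited only by the running time.*

We now turn to parameter recovery in regression.

**Assumption 2 (Heterogeneous regression).** *Client $j$ observes $y=\langle x,\beta_j\rangle+\xi$, with $\xi$ independent of $x$. The laws of $x$ and $\xi$ may depend arbitrarily on the client, subject to*
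$$\mathbb E xx^T\preceq I_d,\qquad \mathbb E|\langle x,v\rangle|\ge\|v\|/\kappa\ \text{ for all }v,\qquad \mathbb E\xi=0,\qquad \mathbb E\xi^2\le\sigma^2,$$
*for known $\kappa$ and $\sigma$.*

Standard Gaussian covariates have $\kappa=\sqrt{\pi/2}$. No moment above the second is required.

**Corollary 1 (Unknown dictionary).** *Suppose Assumption 2 holds. Let $0<\rho\le R$, and define $\varepsilon$ by*
$$1/\varepsilon=16\kappa R/\rho+128\kappa^3\sigma^2R/\rho^3 .$$
*With the resources of Theorem 1, one can learn a rule such that, with probability at least $1-\delta$,*
$$\mathbb E\big[\|\widehat\theta_j-\beta_j\|\mid j\in S\big]\le\rho .$$
*This holds for every set $S$ with $\Pi(S)\ge1/K$ whose vectors $\beta_j$ lie in the convex hull of some $K$ vectors of norm at most $R$.*

For example, suppose each $\beta_j$ combines $s$ out of $K$ unknown unit vectors, with a coefficient vector of norm at most one. Then the corollary applies with $2K$ vectors and $R=\sqrt s$. The cost is polynomial in $s$, and the vectors need not be incoherent.

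**Corollary 2 (FMLR without initialization).** *Suppose Assumption 2 holds with $\beta_j=\theta^*_{z_j}$, where each value of the label $z_j$ has probability at least $1/K$, $K\ge2$, and $\|\theta_k^*\|\le R_0$ for a known $R_0$. For $0<\rho<R_0$, put*
$$Q=2\kappa(1+\sigma/\rho),\qquad J=\lceil\log_2(R_0/\rho)\rceil .$$
*There is an algorithm using $n=Q^{\mathcal O(1)}\log K$ samples per client, $m\le d\,(KQ)^{\mathcal O(1)}J\log(2dJ/\delta)$ clients, and time $\mathrm{poly}(d,K,Q,J,\log(1/\delta))$. With probability at least $1-\delta$, it returns a set of at most $K$ vectors within Hausdorff distance $\rho$ of $\{\theta_k^*\}_k$.*

Let $\Delta_{\min}$ be the minimum separation of the centers. Taking $\rho=\Delta_{\min}/5$ gives the initialization assumed in [Li24]. If $\kappa$ and $\sigma/\Delta_{\min}$ are bounded, then $n=\mathcal O(\log K)$, whatever the maximum separation. The accuracy in Corollary 2 does not improve with $m$, so it complements local refinement and does not replace it.

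## 5 Conclusions and Discussions

For convex losses with bounded gradient second moments, the benefit of the best $K$ models is available in fully polynomial time, with a number of samples per client logarithmic in $K$. Under LWE, no list of models with the same benefit can be computed in that time.

Several questions remain. The exponent 5 in Theorem 1 can be lowered to any constant above 4 (Appendix B), while the lower bound has exponent 2. We do not know whether this gap is computational. It would also be valuable to reduce the degree of the client complexity. Finally, our results concern a new algorithm, and they do not address the conjecture of [Li24] on the iteration count of classical EM.

## A Proof of Propositions

### A.1 Proof of Proposition 1: E-step

Write $v=\Lambda M^*(X)$ for a density matrix $X$. Put $G_i=M(\nabla f(w_i;x_i,y_i))$ and $Y_i=\operatorname{clip}(\eta G_i)$. Since $\|Y_i\|\le1$, we have $e^{-Y_i}\preceq I-Y_i+Y_i^2$. The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$. It gives
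$$\operatorname{tr}e^{-Z_i}\le\operatorname{tr}e^{-Z_{i-1}}\cdot\big(1-\langle X_i,Y_i\rangle+\langle X_i,Y_i^2\rangle\big).$$
Take logarithms and sum over $i$. Since $\log\operatorname{tr}e^{-Z_{n_0}}\ge-\lambda_{\min}(Z_{n_0})\ge-\langle X,Z_{n_0}\rangle$, we obtain
$$\sum_i\langle X_i-X,Y_i\rangle\le\log D+\sum_i\langle X_i,Y_i^2\rangle .$$
For real $a$, we have $\operatorname{clip}(a)^2\le a^2$ and $|a-\operatorname{clip}(a)|\le a^2/4$. Applying these to the eigenvalues of $\eta G_i$ yields
$$\eta\sum_i\langle X_i-X,G_i\rangle\le\log D+\eta^2\sum_i\Big(\frac54\langle X_i,G_i^2\rangle+\frac14\langle X,G_i^2\rangle\Big).$$
Condition on $j$ and the first $i-1$ samples. Then $X_i$ is fixed, $G_i$ has mean $M(\nabla F_j(w_i))$, and $G_i^2$ has mean at most $I$ by Lemma 1. Moreover,
$$\Lambda\langle X_i-X,M(\nabla F_j(w_i))\rangle=\langle\nabla F_j(w_i),w_i-v\rangle .$$
The expectation in the proposition is therefore at most $\Lambda\big(\frac{\log D}{\eta n_0}+\frac32\eta\big)$, which is the stated bound. $\square$

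### A.2 Proof of Proposition 2: M-step

**Resources.** For $h\le H$, a copy of $\psi_h$ is built from $2^h$ independent copies of $g$. A copy of $\psi_{H+1}$ needs $2^H+1$ of them. Two independent copies therefore need at most $p+2$. The vectors have dimension at most $\max\{d,r^2\}$.

In each round, condition on the earlier rounds and apply Lemma 2 with $\eta=r^{-2}/2$ and failure probability $\delta/(H+2)$. This gives the stated number of clients. From now on, assume that all estimates have error at most $r^{-2}$, and regard them as fixed. Expectations are over a new state $\omega$. All the vectors $\psi_h$ and $\phi_h$ have norm at most one.

**The output is a dictionary.** Since $\phi_0\phi_0^T\preceq\|\phi_0\|^2I_r$,
$$B=\mathbb E[\phi_H\phi_H^T\otimes\phi_0\phi_0^T]\preceq(\operatorname{tr}_2B)\otimes I_r .$$
Also $\|\operatorname{tr}_2\widehat B-\operatorname{tr}_2B\|\le r\cdot r^{-2}$. Hence
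$$\widehat B\preceq\big(\operatorname{tr}_2\widehat B+(r^{-1}+r^{-2})I_r\big)\otimes I_r\preceq A\otimes I_r .$$
Using $\sum_i(P_0e_i)(P_0e_i)^T=I_r$, we get
$$\sum_i\Gamma(e_i)\Gamma(e_i)^T=A^{-1/2}(\operatorname{tr}_2\widehat B)A^{-1/2}\preceq I,$$
$$\sum_i\Gamma(e_i)^T\Gamma(e_i)=\widehat B^{1/2}(A\otimes I_r)^{-1}\widehat B^{1/2}\preceq I .$$
These are the two blocks of the block-diagonal matrix $\sum_iM'(e_i)^2$. Thus $M'$ is a dictionary.

**Each projection loses little.** Put $\nu=\sqrt{2/r}$. By the choice of $r$,
$$p\nu\le\gamma^{p+2}/2. \tag{1}$$
The matrix $\mathbb E\psi_h\psi_h^T$ has trace at most one, so its eigenvalues after the first $r$ are at most $1/r$. Those of its estimate are at most $1/r+r^{-2}$. Hence, for every $a$ with $\|a\|\le1$,
$$\mathbb E\langle(I-P_h^TP_h)a,\psi_h\rangle^2\le r^{-1}+2r^{-2}\le\nu^2. \tag{2}$$

**Powers of linear functions survive.** Fix $u$ with $\|u\|\le1$, and define
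$$a_0=P_0u,\qquad a_h=P_h(a_{h-1}\otimes a_{h-1}),\qquad s_h=\langle a_h,\phi_h\rangle .$$
Then $\|a_h\|\le1$ and $|s_h|\le1$. The difference $\langle u,g\rangle-s_0=\langle(I-P_0^TP_0)u,g\rangle$ is bounded by one and has second moment at most $\nu^2$. So
$$\|\langle u,g\rangle-s_0\|_p\le\nu^{2/p}\le\gamma. \tag{3}$$
For $1\le h\le H$ we have $s_{h-1}^2=\langle a_{h-1}\otimes a_{h-1},\psi_h\rangle$, so (2) gives $\|s_h-s_{h-1}^2\|_2\le\nu$. Squaring is 2-Lipschitz on $[-1,1]$. By induction, $\|s_h-s_0^{2^h}\|_2\le(2^h-1)\nu$. Squaring once more,
$$\mathbb E|s_H^2-s_0^p|\le(p-2)\nu. \tag{4}$$

**The dictionary detects large moments.** Let $\mu=\|s_0\|_p$. If $\mu\le\gamma$, then (3) proves the claim, because $\lambda_{\max}(M'(u))=\|\Gamma(u)\|\ge0$. Suppose $\mu>\gamma$. By (4), Jensen's inequality and (1),
$$(a_H\otimes a_0)^T\widehat B(a_H\otimes a_0)\ge\mathbb E[s_H^2s_0^2]-r^{-2}\ge\mu^{p+2}-p\nu\ge\tfrac12\mu^{p+2}.$$
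In particular $a_H\ne0$. Similarly,
$$a_H^TAa_H\le\mathbb E[s_H^2\|\phi_0\|^2]+3/r\le\mu^p+p\nu\le\tfrac32\mu^p .$$
Applying $\Gamma(u)^T$ to the vector $A^{1/2}a_H$ now gives
$$\|\Gamma(u)\|^2\ge\frac{(a_H\otimes a_0)^T\widehat B(a_H\otimes a_0)}{a_H^TAa_H}\ge\frac{\mu^2}3 .$$
Thus $\mu\le2\lambda_{\max}(M'(u))$, and (3) completes the proof. $\square$

## B Proof of Theorem 1

**Theorem 3 (Detailed version of Theorem 1).** *Suppose Assumption 1 holds. Run Algorithm 3 with any power of two $p\ge2$, any $\gamma\in(0,1/2]$ and any $n_0\ge1$, and let $D=2+T(r+r^2)$. With probability at least $1-\delta$, for all $K$, all $\theta_1,\dots,\theta_K$ in the unit ball, and all $S$ with $\Pi(S)>0$,*
$$\mathbb E[\operatorname{Reg}_j\mid j\in S]\le5\sqrt{\frac{T\log D}{n_0}}+4\gamma\Big(\frac K{\Pi(S)}\Big)^{1/p}.$$

*Proof.* With probability at least $1-\delta$, the conclusion of Proposition 2 holds in all $T$ iterations. Fix such an outcome. Define
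$$W_t=\Lambda V(M^t)=\Lambda\operatorname{conv}\big(\{0\}\cup V(M'_1)\cup\dots\cup V(M'_t)\big),\qquad \zeta=\frac52\sqrt{\frac{T\log D}{n_0}} .$$
The sets $W_t$ are convex and increasing. Let $g^t$ be the vector $g$ of iteration $t$, and let $g_j^t=\mathbb E[g^t\mid j]$.

**Step 1: approximating each comparison model.** This construction is used only in the analysis. Fix $k$ and put $u_k^0=\theta_k$. Given $u_k^{t-1}$, let
$$b_t=\lambda_{\max}(M'_t(u_k^{t-1}))\ge0 .$$
The projection onto a top eigenvector is a density matrix, and it gives $v_t\in V(M'_t)$ with $\langle v_t,u_k^{t-1}\rangle=b_t$. Set $u_k^t=u_k^{t-1}-b_tv_t$. Since $\|v_t\|\le1$,
$$\|u_k^t\|^2\le\|u_k^{t-1}\|^2-b_t^2 .$$
Therefore $\|u_k^t\|\le1$ and $\sum_tb_t^2\le1$. By Cauchy–Schwarz, $\sum_tb_t\le\sqrt T=\Lambda$. It follows that
$$\theta_k-u_k^t=\sum_{l\le t}b_lv_l\in W_t\qquad(0\le t\le T). \tag{5}$$
Define
$$e_{jk}=\frac1T\sum_{t=1}^T\langle g_j^t,u_k^{t-1}\rangle .$$
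Conditional expectation contracts $L^p$ norms. So Minkowski's inequality and Proposition 2 give, for $j\sim\Pi$,
$$\|e_{jk}\|_p\le\frac1T\sum_{t=1}^T(2b_t+2\gamma)\le\frac2{\sqrt T}+2\gamma\le4\gamma. \tag{6}$$

**Step 2: one client.** Fix $j$ and a convex combination $\theta=\sum_kc_k\theta_k$. By (5), the point $v=\theta-\sum_kc_ku_k^{t-1}$ lies in $W_{t-1}$. Let $w_i$ be the iterates that this client would produce with the dictionary $M^{t-1}$. They lie in $W_T$. Convexity and Proposition 1 give
$$\begin{aligned}
\min_{W_T}F_j-F_j(\theta)&\le\mathbb E\Big[\frac1{n_0}\sum_i\langle\nabla F_j(w_i),w_i-\theta\rangle\,\Big|\,j\Big]\\
&\le\zeta+\langle g_j^t,v-\theta\rangle=\zeta-\sum_kc_k\langle g_j^t,u_k^{t-1}\rangle .
\end{aligned}$$
Averaging over $t$ bounds the left side by $\zeta+\max_k|e_{jk}|$. Convexity and Proposition 1, now with $M^T$, also give
$$\mathbb E[F_j(\widehat\theta_j)\mid j]\le\min_{W_T}F_j+\zeta .$$
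Hence $\operatorname{Reg}_j\le2\zeta+\max_k|e_{jk}|$.

**Step 3: averaging over clients.** By Jensen's inequality and (6),
$$\mathbb E\big[\max_k|e_{jk}|\,\big|\,j\in S\big]\le\Big(\frac1{\Pi(S)}\sum_k\mathbb E|e_{jk}|^p\Big)^{1/p}\le4\gamma\Big(\frac K{\Pi(S)}\Big)^{1/p}.\qquad\square$$

**Choice of parameters.** Let $p$ be the smallest power of two with $p\ge2$ and $K^{2/p}\le\varepsilon^{-1/2}$. Put
$$\gamma=\varepsilon^{3/2}/8,\qquad n_0=\lceil100\,\varepsilon^{-2}T\log D\rceil .$$
For $\Pi(S)\ge1/K$, both terms in Theorem 3 are at most $\varepsilon/2$.

By minimality, $p\le\max\{2,8\log K/\log(1/\varepsilon)\}$. Thus $p=\mathcal O(\log K)$ and $\varepsilon^{-p}\le\varepsilon^{-2}K^8$. Since $\gamma\ge\varepsilon^5$,
$$\gamma^{-2p-4}\le\varepsilon^{-40}K^{80}.$$
Hence $T=\mathcal O(\varepsilon^{-3})$, and $r$ and $D$ are $(K/\varepsilon)^{\mathcal O(1)}$. This gives the bound on $n=n_0+p+2$. Proposition 2 gives the bound on $m$, and there are $T(H+2)$ rounds. Every vector and matrix in the algorithm has size polynomial in $d$ and $D$, which gives the running time. This proves Theorem 1. $\square$

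For any fixed $c>0$, requiring $K^{2/p}\le\varepsilon^{-c}$ and taking $\gamma=\varepsilon^{1+c}/8$ gives $n=\mathcal O_c(\varepsilon^{-4-2c}\log(K/\varepsilon))$. The degrees of the polynomials then depend on $c$.

## C Proof of Theorem 2

### C.1 Samples per client

Let $d=K$ and $\mu=\frac13\min\{1,\sqrt{(\log K)/n}\}$. A client has a uniform type $k$ and samples $x\sim\mathcal N(\mu e_k,I/2)$. Use the loss
$$f(\theta;x)=-\langle x,\theta\rangle+\mu\max\{\|\theta\|-1,0\}.$$
Its subgradient has covariance $I/2$ and a mean of norm at most $2/3$, so Assumption 1 holds. The risk of type $k$ has minimum $-\mu$, attained at $e_k$. Thus $\mathrm{OPT}_K=-\mu$.

Let $\widehat k$ index a largest coordinate of the output $\theta$. If $\widehat k\ne k$, then $\langle\theta,e_k\rangle\le\|\theta\|/\sqrt2$, and the risk is at least $-\mu/\sqrt2$. Comparison with $\mathcal N(0,I/2)$ bounds the mutual information between $k$ and the samples by $n\mu^2\le(\log K)/9$. Fano's inequality gives $\mathbb P(\widehat k\ne k)\ge1-\frac19-\frac14$. The excess risk is therefore at least $\frac{23}{36}(1-2^{-1/2})\mu\ge\frac3{20}\mu$. $\square$

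### C.2 Length of a list

Let $s=\lfloor1/(36\varepsilon^2)\rfloor$ and $q=\lfloor K/s\rfloor\ge4\sqrt K$. In $\mathbb R^K$, take $s$ disjoint blocks of $q$ coordinates. A client chooses one coordinate uniformly and independently from each block. Its vector $\beta_j$ equals $1/s$ on these coordinates and zero elsewhere, so $\beta_j\in\operatorname{conv}\{e_1,\dots,e_K\}$. Take $x\sim\mathcal N(0,I)$, $y=\langle x,\beta_j\rangle$, and the absolute loss. Then $F_j(\theta)=\sqrt{2/\pi}\,\|\theta-\beta_j\|$.

Fix $\theta$, and mark one largest coordinate of $\theta$ in each block. A block in which the client's choice is unmarked contributes at least $1/(2s^2)$ to $\|\theta-\beta_j\|^2$. More than $s/2$ choices are marked with probability at most $2^sq^{-s/2}\le K^{-s/4}$. Otherwise $\|\theta-\beta_j\|\ge1/(2\sqrt s)$.

By a union bound, a list of at most $\frac12K^{s/4}$ elements has risk at least $\sqrt{2/\pi}/(4\sqrt s)>\varepsilon$. Finally, $s\ge1/(72\varepsilon^2)$. $\square$

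### C.3 Hardness of finding a list

Suppose such an algorithm runs in time $(dK/\varepsilon)^C$. We may take $C$ to be a power of two. Put $h=2C$, apply Hypothesis 1 with $A=3h+10$, and let $N$ be large. Represent residues by $0,\dots,q-1$.

Create each client from $h$ new pairs $(a_l,b_l)$. Let $u_1,\dots,u_h$ be the standard basis of $\mathbb R^h$. The client's distribution is uniform on the $h$ points
$$x_l=\frac1N\Big(\frac{a_l}q,\,-u_l\Big)\in\mathbb R^{N+h},\qquad y_l=\frac{b_l}{qN^4}.$$
Since $\|x_l\|\le1$, Assumption 1 holds for the absolute loss. Run the algorithm with
$$K=(4N^2+1)^h\le N^{3h},\qquad \varepsilon=1/(qN^3).$$
Then create one more client, and accept if some element of the list has risk at most $4\varepsilon$ for it. This takes time $\mathrm{poly}(N)$.

*LWE pairs.* We can write $b_l=\langle a_l,s\rangle+e_l-qk_l$, with integers $|k_l|\le2N^2$. The vector $\theta=(s,k_1,\dots,k_h)/N^3$ lies in the unit ball, and
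$$|y_l-\langle x_l,\theta\rangle|=|e_l|/(qN^4)\le\varepsilon .$$
For fixed $s$ there are at most $K$ such vectors, so $\mathrm{OPT}_K\le\varepsilon$. With probability at least $2/3$, the list has risk at most $2\varepsilon$. By Markov's inequality, we accept with probability at least $1/3$.

*Uniform pairs.* Fix $\theta$. Risk at most $4\varepsilon$ forces each $b_l$ into an interval of length $8hN$ determined by $a_l$ and $\theta$. This has probability at most $(N^2/q)^h$. The list is independent of the last client, and its length is at most $(dK/\varepsilon)^C\le(N^{3h+5}q)^C$. We therefore accept with probability at most
$$(N^{3h+5}q)^C(N^2/q)^{2C}=(N^{3h+9}/q)^C\le1/N .$$
This contradicts Hypothesis 1. $\square$

## D Proof of Corollaries

### D.1 Proof of Corollary 1

Let $b=\rho/(2\kappa)$, and take $\tau$ and $\ell_\tau$ from Lemma 3. The stated value of $\varepsilon$ equals $b^2/(4\tau R)$ and is less than $1/2$. Apply Theorem 1 to the loss
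$$f(w;x,y)=\ell_\tau(y-R\langle x,w\rangle)/R,$$
and multiply its output by $R$. The gradient is $x$ times a scalar in $[-1,1]$, so Assumption 1 holds. For $j\in S$, the point $\beta_j/R$ lies in the convex hull of $K$ fixed vectors in the unit ball. Theorem 1 and Lemma 3 give
$$\frac b{4\tau}\Big(\frac1\kappa\mathbb E[\|\widehat\theta_j-\beta_j\|\mid j\in S]-b\Big)\le\varepsilon R=\frac{b^2}{4\tau}.$$
The expected error is therefore at most $2\kappa b=\rho$. $\square$

### D.2 Proof of Corollary 2

We run $J$ stages, with radii $R=R_0,R_0/2,\dots$, all larger than $\rho$. A stage starts with a list $\mathcal L$ of at most $K$ points such that every $\theta_k^*$ is within $R$ of $\mathcal L$. Initially $\mathcal L=\{0\}$. The stage produces a list of at most $K$ points at Hausdorff distance at most $R/2$ from the centers. Put
$$a=R/(110\kappa),\qquad m'=\lceil24K\log(16KJ/\delta)\rceil .$$

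**Step 1: candidates.** For each $\theta\in\mathcal L$, apply Corollary 1 to the responses $y-\langle x,\theta\rangle$, with radius $R$, accuracy $a/4$, and failure probability $\delta/(4KJ)$. Here $1/\varepsilon=Q^{\mathcal O(1)}$. Let $m'$ new clients report their estimates, shifted back by $\theta$. Apply the procedure of Lemma 4 with radius $a$, and let $\mathcal L'$ be the union of the outputs over $\theta\in\mathcal L$. Then $|\mathcal L'|\le2K^2$.

Fix $k$ and a point $\theta\in\mathcal L$ within $R$ of $\theta_k^*$. Use Corollary 1 with $S=\{j:z_j=k\}$, followed by Markov's inequality. A report lies within $a$ of $\theta_k^*$ with probability at least $3/(4K)$. By the Chernoff bound, at least $m'/(2K)$ reports do so, except with probability $e^{-m'/(24K)}$. By Lemma 4, $\mathcal L'$ then contains a point within $5a$ of $\theta_k^*$.

To absorb this factor 5, we run the whole of Step 1 with $a/5$ in place of $a$, which changes only constants. Thus every $\theta_k^*$ is within $a$ of $\mathcal L'$.

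**Step 2: selection.** A new client uses the loss $\ell_\tau$ of Lemma 3 with $b=a$. It divides its samples into $\lceil8\log(16K^3)\rceil$ blocks of size $\lceil256(\kappa\tau/a)^2\rceil$, which requires $Q^{\mathcal O(1)}\log K$ samples. Say that one candidate *beats* another if its loss is strictly smaller on more than half of the blocks. The client reports a point of $\mathcal L'$ that beats all candidates at distance at least $10\kappa a$ from it. If there is none, it reports an arbitrary point.

Let $\theta^\circ\in\mathcal L'$ be within $a$ of $\beta_j$. Suppose $\Delta=\|\theta'-\theta^\circ\|\ge10\kappa a$. Lemma 3 and $\kappa\ge1$ give
$$F_j(\theta')-F_j(\theta^\circ)\ge\frac a{4\tau}\Big(\frac{\Delta-a}\kappa-a\Big)-\frac{3a^2}{4\tau}\ge\frac{a\Delta}{8\kappa\tau}.$$
The loss difference on one sample has second moment at most $\Delta^2$. By Chebyshev's inequality, $\theta^\circ$ wins each block with probability at least $3/4$. By Hoeffding's inequality and a union bound, it beats all such $\theta'\in\mathcal L'$ with probability at least $1-1/(8K)$.

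On this event $\theta^\circ$ is a valid report. Two candidates cannot beat each other, so every valid report is within $10\kappa a$ of $\theta^\circ$, and hence within $11\kappa a$ of $\beta_j$.

**Step 3: pruning.** Collect these reports from $m'$ new clients. By Chernoff bounds, except with probability $(K+1)e^{-m'/(24K)}$, both of the following hold:

- each center has at least $m'/(2K)$ reports within $11\kappa a$;
- fewer than $m'/(2K)$ reports are farther than $11\kappa a$ from all centers.

Lemma 4 with radius $11\kappa a$ then returns at most $K$ points, at Hausdorff distance at most $55\kappa a=R/2$ from the centers.

A stage fails with probability at most $\delta/(4J)+(2K+1)e^{-m'/(24K)}\le\delta/J$. After $J$ stages, the distance is at most $\rho$. Each stage uses new clients, so $n$ does not grow with $J$. Summing the clients and the running time over the stages gives the stated bounds. $\square$

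## E Auxiliary Lemmas

**Lemma 1.** *Let $M$ be a dictionary. If $\mathbb E UU^T\preceq I$, then $\mathbb E M(U)^2\preceq I$. Moreover, $V(M)$ lies in the unit ball.*

*Proof.* For a unit vector $a$, let $G$ be the Gram matrix of $M_1a,\dots,M_da$. Then
$$\mathbb E\|M(U)a\|^2=\langle G,\mathbb EUU^T\rangle\le\operatorname{tr}G\le1 .$$
Taking $U$ to be a fixed unit vector $v$ shows that $\|M(v)\|\le1$. Hence $\langle M^*(X),v\rangle=\langle X,M(v)\rangle\le1$ for every density matrix $X$. $\square$

**Lemma 2.** *Let $\eta\in(0,1]$. Suppose each of $m\ge64q\eta^{-3}\log(2q/\delta)$ independent clients has two conditionally independent, identically distributed copies $U,V$ of $\psi(\omega)\in\mathbb R^q$. From the average of one message per client, the server can compute a positive semidefinite matrix within $2\eta$ of $\mathbb E\psi\psi^T$, with probability at least $1-\delta$.*

*Proof.* Let $U'$ and $V'$ be the copies, each replaced by zero if its norm exceeds $4\sqrt q/\eta$. Given $\omega$, each replacement has probability at most $\eta^2/16$. By Cauchy–Schwarz, $\psi'=\mathbb E[U'\mid\omega]$ satisfies $\|\psi'-\psi\|\le\eta/4$ and $\|\psi'\|\le1$. The message $Y=U'V'^T$ thus has mean within $\eta/2$ of $\mathbb E\psi\psi^T$.

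We use the matrix Bernstein inequality [Tro15, Corollary 6.2.1]. It states that if a random $q\times q$ matrix satisfies $\|Y\|\le L$ and $\|\mathbb EYY^T\|,\|\mathbb EY^TY\|\le v$, then the average $\overline Y$ of $m$ independent draws satisfies
$$\mathbb P(\|\overline Y-\mathbb EY\|\ge t)\le2q\exp\Big(-\frac{mt^2/2}{v+2Lt/3}\Big).$$
Here $L=16q/\eta^2$, and conditional independence allows $v=q$. For $t=\eta/2$, the bound is at most $\delta$. Outside this event, $\overline Y$ and its symmetrization are within $\eta$ of $\mathbb E\psi\psi^T$. Setting the negative eigenvalues of the symmetrization to zero changes it by at most $\eta$. $\square$

**Lemma 3.** *Suppose Assumption 2 holds. For $b>0$, put $\tau=2b+4\sigma^2/b$. Let $\ell_\tau$ be the Huber loss defined by $\ell_\tau(0)=0$ and $\ell_\tau'(t)=\operatorname{clip}(t/\tau)$, and let $F_j(\theta)=\mathbb E_{P_j}\ell_\tau(y-\langle x,\theta\rangle)$. Then, for all $v$,*
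$$\frac b{4\tau}\Big(\frac{\|v\|}\kappa-b\Big)\le F_j(\beta_j+v)-F_j(\beta_j)\le\frac{b\|v\|}{4\tau}+\frac{\|v\|^2}{2\tau}.$$

*Proof.* Let $G(t)=\mathbb E[\ell_\tau(\xi-t)-\ell_\tau(\xi)]$. Since $\mathbb E\xi=0$ and $|a-\operatorname{clip}(a)|\le a^2/4$,
$$|G'(0)|\le\sigma^2/(4\tau^2)\le b/(4\tau).$$
The function $G'$ is Lipschitz, and $G''(t)=\mathbb P(|\xi-t|\le\tau)/\tau\in[0,1/\tau]$ almost everywhere. We have $b\le\tau/2$ and $\tau^2\ge32\sigma^2$, so Chebyshev's inequality gives $G''\ge1/(2\tau)$ on $[-b,b]$. Integrating twice,
$$\frac{b|t|}{2\tau}-\frac{b^2}{4\tau}\le G(t)-G'(0)t\le\frac{t^2}{2\tau}.$$
Hence
$$\frac b{4\tau}(|t|-b)\le G(t)\le\frac{b|t|}{4\tau}+\frac{t^2}{2\tau}.$$
Substitute $t=\langle x,v\rangle$ and take expectations. $\square$

**Lemma 4.** *Given $m'$ reported points and a radius $a$, repeat the following as long as possible: choose a remaining report with at least $m'/(2K)$ remaining reports within $2a$, output it, and delete all reports within $4a$ of it. Consider any set of at most $K$ centers.*

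*(i) There are at most $2K$ outputs.*

*(ii) A center with at least $m'/(2K)$ reports within $a$ is within $5a$ of an output.*

*(iii) If fewer than $m'/(2K)$ reports are farther than $a$ from all centers, then there are at most $K$ outputs, each within $3a$ of a center.*

*Proof.* Each output deletes at least $m'/(2K)$ reports, which proves (i). The reports within $a$ of a center are within $2a$ of one another. Under the hypothesis of (ii), the procedure therefore cannot stop before deleting one of them, which proves (ii).

In (iii), each output is within $2a$ of a remaining report that is within $a$ of some center. The output is within $3a$ of that center, and it deletes all reports within $a$ of it. So the same center cannot play this role for a later output. $\square$
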